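# Network Revenue Management with Limited Switches: A Short Proof of the Optimal Regret Rate

Claude

*Autonomous unpublished manuscript*

A retailer who learns demand by experimenting with prices is often allowed only a few price changes. Simchi-Levi, Xu and Zhao determined the cost of this restriction. With $m$ resources, $K$ price vectors and $s$ switches, the minimax regret over $T$ periods is $\tilde\Theta(T^{1/(2-2^{-\nu})})$, where $\nu=\lfloor (s-m-1)/(K-1)\rfloor$.

We give a short, self-contained proof of both bounds. The upper bound follows from the optimality condition of one concave program per epoch. The lower bound follows from dealing a shuffled deck of cards to the price vectors and looking at the bottom card. Both bounds have explicit constants and hold for every $T$ and $s$. A brief additional argument removes all logarithmic factors when the budget is fixed.

## 1. Introduction

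A firm sells products made from a fixed stock of resources, and in each period it posts a price vector from a finite menu. When demand is unknown, price changes serve two purposes. The firm needs $K-1$ of them each time it tests the whole menu. It may need $m+1$ more to carry out a plan that balances $m$ resources. A budget of $s$ switches therefore pays for $\nu$ rounds of testing, where throughout this paper

$$\nu=\max\Big\{0,\Big\lfloor\frac{s-m-1}{K-1}\Big\rfloor\Big\},\qquad \alpha=\frac1{2-2^{-\nu}}.$$

The main theorem of Simchi-Levi et al. (2019, Theorems 3 and 4) says that this accounting is tight, and that the minimax regret is $\tilde\Theta(T^\alpha)$. That paper states the two bounds without proof. Proofs appear in its journal version (Simchi-Levi et al. 2025), which is the closest earlier work. Our purpose is to give simpler ones.

### 1.1. Models Considered

Demand is independent and time homogeneous, and the switching budget is a hard constraint. Our upper bounds allow bounded demands with any correlation across products. Our lower bound uses only independent Bernoulli demands.

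**1.1.1. Asymptotic regime.** Rates refer to fixed $m,n,K$ and inventories that grow at least linearly in $T$. The two main bounds are non-asymptotic.

**1.1.2. Optimality notion.** Regret compares the learner with a clairvoyant who knows the demand distributions. We prove the stronger statement in each direction. The clairvoyant may switch freely in the upper bounds, and is held to $s$ switches in the lower bound.

### 1.2. Main Results

Theorem 1 is the upper bound. The journal version eliminates and explores combinations of price vectors by solving $K+1$ linear programs in two stages. Our policy keeps no confidence bounds and eliminates nothing. It maximizes estimated revenue, less an inventory penalty, plus a logarithmic barrier. One inequality then controls exploration, revenue and inventory together. Like the journal version, we attain the rate with a policy other than the original SS-BESE.

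Theorem 2 is the lower bound, for all $K\ge m+2$ and $n\ge m+1$. This covers the journal version's standing assumption $m<\min\{n,K\}-1$. That version's proof, as outlined in its Section 1.2, tracks a sequence of cover times, builds hard instances through a linear programming analysis, and measures several revenue gaps on clean events. We use deterministic time windows and instances chosen without reference to the policy. One identity, equation (3), replaces the linear programming analysis, and one coupling replaces the tracking of cover times.

Theorems 1 and 2 together prove the main theorem. Theorem 3 is an optional refinement that sharpens $\tilde\Theta(T^\alpha)$ to $\Theta(T^\alpha)$ for fixed $s$.

### 1.3. Other Related Literature

The epoch lengths come from work on limited switching and batched bandits (Cesa-Bianchi et al. 2013, Perchet et al. 2016, Gao et al. 2019). The penalty, the safety stock and the induction relating estimated and true gaps follow Agrawal et al. (2016), who build on Agarwal et al. (2014). The logarithmic barrier (Foster et al. 2020) is a form of inverse gap weighting (Abe and Long 1999), which Simchi-Levi and Xu (2022) analyze over few epochs by a similar induction. Our upper bound combines these known tools.

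In the lower bound, the idea of charging $K-1$ switches per pass through the menu and attacking the action reached last is due to Simchi-Levi and Xu (2023). Simchi-Levi et al. (2025) extended it to inventory constraints. Dealing cards only when they are needed is the principle of deferred decisions (Motwani and Raghavan 1995). To our knowledge, the instances of Section 2.3, the coupling of Section 3.3 and Theorem 3 are new.

### 1.4. Mathematical Notations

Write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. An empty maximum is $0$. Let $\mathrm{KL}$ denote relative entropy, and let $\mathrm{kl}(a,b)$ be its value for Bernoulli laws with means $a$ and $b$. Besides the chain rule and data processing, we use two standard facts.

First, let $\hat q$ be the average of $N$ i.i.d. $[0,1]$-valued variables with mean $q$. For $a\in[q,1]$,
$$\Pr(\hat q\ge a)\le e^{-N\,\mathrm{kl}(a,q)}\le e^{-2N(a-q)^2},$$
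and the same bounds hold for $\Pr(\hat q\le a)$ when $a\in[0,q]$ (Hoeffding 1963, Theorem 1). Second (Tsybakov 2009, Section 2.4),

$$(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a,b)\le \frac{(a-b)^2}{b(1-b)}.\tag{1}$$

Since $a\le 2b+2(\sqrt a-\sqrt b)^2$, data processing gives, for any laws $P,\tilde P$ and any event $F$,

$$P(F)\ge \tfrac12\tilde P(F)-\mathrm{KL}(\tilde P\,\|\,P).\tag{2}$$

## 2. Known Demand Distributions

This section prepares one lemma for each bound. Neither involves learning.

### 2.1. Definition of Problems

There are $n$ products, $m\ge0$ resources and $K\ge2$ price vectors, which we call *actions*. Under action $k$, a unit of product $j$ earns $p_{j,k}\ge0$ and uses $a_{ij}\ge0$ units of resource $i$. In period $t\in[T]$ the firm offers an action $z_t$. It then observes a fresh demand vector in $[0,1]^n$, whose law depends only on that action and has mean $q_{z_t}$. The mean revenue and consumption of action $k$ are
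$$r_k=\sum_j p_{j,k}\,q_{j,k},\qquad c_{i,k}=\sum_j a_{ij}\,q_{j,k}.$$

Selling ends in the first period $\tau$ in which the cumulative consumption of some resource exceeds its inventory. If this never happens, $\tau=T$. Our proofs apply whether or not the sales of the offending period are honored.

We choose the unit of each resource so that **every inventory equals $T$**. In these units, put $L=\max\{1,\max_i\sum_j a_{ij}\}$, which is bounded in the regime of Section 1.1.1. Put $\bar p=\max_k\sum_jp_{j,k}$. Let $\Pi[s]$ be the set of policies that know the distributions and switch at most $s$ times, and let $\mathrm{Rev}$ denote expected revenue.

### 2.2. A Penalized Linear Program

Scale prices so that $\bar p=1$. On $X=\{x\in\mathbb R_+^K:\sum_kx_k\le1\}$, define the violation $v(x)=\max_{i\in[m]}(c_i^\top x-1)^+$. The deterministic linear program (DLP), per period, is
$$J=\max\{r^\top x:\ x\in X,\ v(x)=0\}\le1.$$
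It has $m+1$ constraints besides nonnegativity, so a basic optimal solution uses at most $m+1$ actions. Define a concave objective and its gap by
$$f(x)=r^\top x-2v(x),\qquad g(x)=J-f(x).$$

**Lemma 1.** *For $x\in X$ we have $r^\top x\ge J-g(x)$ and $0\le v(x)\le g(x)$. In particular, every optimal solution of the DLP maximizes $f$ on $X$. Moreover, every policy has $\mathrm{Rev}\le JT+L$.*

*Proof of Lemma 1.* The first inequality is immediate. The point $x/(1+v(x))$ is feasible, so $r^\top x\le J+v(x)$, which says that $v(x)\le g(x)$.

Given a policy, let $Tx_k$ be the expected number of periods $t\le\tau$ with $z_t=k$. Consumption through period $\tau$ is at most $T+L$, so $v(x)\le L/T$. Hence $\mathrm{Rev}\le Tr^\top x\le JT+L$. □

### 2.3. Hard Instances

Take products $0,1,\dots,m$. Any further products have zero demand. Product $0$ uses one unit of every resource, and its prices $p_{0,1},\dots,p_{0,K}$ are distinct numbers in $[2,3]$. Product $i\in[m]$ has price zero and uses one unit of resource $i$.

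Fix $0<\Delta\le1/12$. Each action $k$ holds a *card* $(\theta_{0,k},\dots,\theta_{m,k})$ of one of three kinds:

- a *blank*, with all entries $0$;
- *specialist $i$*, for $i\in\{0,\dots,m\}$, with entry $i$ equal to $\Delta$ and the others $0$;
- the *joker*, with all entries $2\Delta$.

Demands are independent Bernoulli variables with means
$$q_{0,k}=\frac{1+\theta_{0,k}}{p_{0,k}},\qquad q_{i,k}=1+\theta_{0,k}-\theta_{i,k}-q_{0,k}\quad(i\in[m]).$$
Under a blank these means lie in $[1/3,2/3]$. No card moves a mean by more than $\Delta$, so they always lie in $[1/4,3/4]$.

Treat time as resource $0$, with $c_{0,k}=1$. Then

$$r_k=c_{i,k}+\theta_{i,k}\qquad\text{for all } i=0,\dots,m.\tag{3}$$

Thus a gain over the baseline revenue $T$ must be made on every resource at once. This takes either the joker or all $m+1$ specialists. To make this precise, let a policy keep its last action after $\tau$, and define its *score*
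$$G=\min_{0\le i\le m}\ \sum_{t=1}^T\theta_{i,z_t}.$$

**Lemma 2.** *If some action holds the joker, let $G^*=2\Delta T$. If none does, all specialists are present and $s\ge m$, let $G^*=\Delta T/(m+1)$. In both cases every policy $\phi$ has $G\le G^*$, and*
$$\sup_{\pi\in\Pi[s]}\mathrm{Rev}(\pi)-\mathrm{Rev}(\phi)\ \ge\ \mathbb E[G^*-G]-7\sqrt{(m+1)T}.$$

*Proof of Lemma 2.* The bound $G\le G^*$ holds because a minimum over $i$ is at most the average over $i$.

For any policy and $i\in[m]$, let $Z_i$ be the consumption of resource $i$ through period $\tau$, minus $\sum_{t\le\tau}c_{i,z_t}$. This is a stopped martingale whose increments have variance at most $1/2$. So $Z=\max_i|Z_i|$ satisfies $\mathbb EZ\le\sqrt{mT/2}$.

Consumption through period $\tau$ is at most $T+2$. Summing (3) for the index $i$ that attains $G$ gives $\sum_{t\le\tau}r_{z_t}\le T+2+Z+G$. Hence
$$\mathrm{Rev}(\phi)\le T+2+\sqrt{mT/2}+\mathbb EG.$$

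In the first case, let $\pi$ offer the joker throughout. In the second, let it offer the specialists in $m+1$ blocks whose lengths differ by at most one, with specialist $0$ in a shortest block. By (3), the full schedule has $\sum_{t\le T}c_{i,z_t}\le T$ for every $i$, and $\sum_{t\le T}r_{z_t}\ge T+G^*-1$.

If resource $i$ is exceeded, then $\sum_{t\le\tau}c_{i,z_t}>T-Z$, so the rest of the schedule has $\sum_{t>\tau}c_{i,z_t}<Z$. Since $r_k\le2c_{i,k}$, it is worth at most $2Z$. Period $\tau$ itself is worth at most $3$. Hence
$$\mathrm{Rev}(\pi)\ge T+G^*-4-2\sqrt{mT/2}.$$
Subtract, and use $6+3\sqrt{mT/2}\le7\sqrt{(m+1)T}$. □

## 3. Unknown Demand Distributions

### 3.1. Definition of Problems

The firm now knows everything except the demand distributions $Q$. Let $\Phi[s]$ be the set of possibly randomized learning policies that, under every $Q$, almost surely switch at most $s$ times. The regret of $\phi$ is
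$$R_s^\phi(T)=\sup_Q\Big[\sup_{\pi\in\Pi[s]}\mathrm{Rev}_Q(\pi)-\mathrm{Rev}_Q(\phi)\Big].$$
Letting $\pi$ switch freely defines $R_\infty^\phi(T)\ge R_s^\phi(T)$.

### 3.2. Upper Bounds

Scale prices so that $\bar p=1$, and put
$$\rho=K^{1-\alpha}T^\alpha,\qquad \Lambda=\ln(2nKT),\qquad M=56(\nu+1)L\sqrt\Lambda\,\rho .$$
The quantity $M$ is a safety stock. For $0\le l\le\nu+1$, let $t_l=K(T/K)^{(2-2^{1-l})\alpha}$. Then

$$t_0=K,\qquad t_{\nu+1}=T,\qquad t_l\sqrt{K/t_{l-1}}=\rho .\tag{4}$$

Write $\hat f_l$ for the function $f$ computed from an estimate $\hat q^{\,l}$ in place of $q$.

> **Algorithm 1: Barrier Policy**
>
> **Partition:** If $M\ge T$, offer one action throughout. Otherwise let $w_l=\gamma t_l$, where $\gamma\le1$ is chosen so that $w_1+\dots+w_{\nu+1}=T-M$. Let $\mu_l=3L\sqrt{\Lambda/(Kw_l)}$.
>
> **Initialization:** Set $\hat q^{\,0}=0$ and $y^0=(1/K,\dots,1/K)$.
>
> **Policy:** For each epoch $l=1,\dots,\nu+1$:
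>
> 1. If $l\le\nu$, let $y^l$ maximize $\hat f_{l-1}(x)+\mu_{l-1}\sum_k\ln x_k$ over $X$. If $l=\nu+1$, let $y^l$ be a basic optimal solution of the DLP computed from $\hat q^{\,\nu}$.
> 2. Offer each action $k$ in one block of $N_k^l=\lceil w_ly_k^l\rceil$ periods, beginning with the action currently posted.
> 3. For each nonempty block, let $\hat q^{\,l}_k$ be its average demand vector.
>
> After the last epoch, keep the last action.

**Theorem 1.** *For all $T\ge1$ and $s\ge0$, the policy $\phi$ of Algorithm 1 belongs to $\Phi[s]$, and*
$$R_\infty^\phi(T)\le112\,\bar p\,L\,(\nu+1)\sqrt{\ln(2nKT)}\;K^{1-\alpha}T^\alpha .$$

The proof rests on a deterministic lemma, which says that a plan can be badly estimated only if it is a bad plan. Theorem 1 needs only the case $H=K$.

**Lemma 3.** *Let $H\ge K$ and $\mu_0\ge\dots\ge\mu_\nu>0$, and let the plans $y^l$ be as in Algorithm 1. Suppose that*
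$$3L\,\|\hat q^{\,l}_k-q_k\|_\infty\le\mu_l\sqrt{H/y^l_k}\qquad(0\le l\le\nu,\ k\in[K]).\tag{5}$$
*Then for $0\le l\le\nu$ we have $g(y^{l+1})\le18H\mu_l$, and*
$$D_l(x):=\mu_l\sum_kx_k\sqrt{H/y^l_k}\ \le\ \tfrac12g(x)+4H\mu_l\qquad(x\in X).\tag{6}$$

*Proof of Lemma 3.* We use induction on $l$. Since $D_0\le H\mu_0$, (6) holds for $l=0$. Assume it for $l$, and write $y=y^{l+1}$. By (5) and $1+2L\le3L$, we have $|\hat f_l-f|\le D_l$ on $X$. Therefore

$$\hat f_l(y)-\hat f_l(x)\le\tfrac32g(x)-\tfrac12g(y)+8H\mu_l\qquad(x\in X).\tag{7}$$

If $l=\nu$, the left side is nonnegative by Lemma 1 applied to $\hat q^{\,\nu}$. Taking $x$ optimal for the true DLP gives $g(y)\le16H\mu_l$.

If $l<\nu$, move from the maximizer $y$ toward $x$. By concavity, $\hat f_l$ changes at rate at least $\hat f_l(x)-\hat f_l(y)$. The barrier changes at rate $\mu_l(\sum_kx_k/y_k-K)$. The total rate is at most zero, so (7) gives

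$$\mu_l\sum_k\frac{x_k}{y_k}+\tfrac12g(y)\le\tfrac32g(x)+9H\mu_l .\tag{8}$$

Taking $x$ optimal gives $g(y)\le18H\mu_l$. For general $x$, combine (8) with $\sqrt{H/y_k}\le 1/(3y_k)+H$ to get
$$D_{l+1}(x)\le\frac{\mu_{l+1}}{3\mu_l}\Big(\tfrac32g(x)+9H\mu_l\Big)+H\mu_{l+1}\le\tfrac12g(x)+4H\mu_{l+1}.\qquad\square$$

*Proof of Theorem 1.* We must show that the regret is at most $2M$. This is trivial if $M\ge T$, so assume $M<T$. Then $1\le\nu<T$ and $K<T$. It follows that the $\mu_l$ decrease and $K\le\sqrt{KT}\le\rho$. The epochs take at most $T-M+(\nu+1)K\le T$ periods and use at most $\nu(K-1)+m+1\le s$ switches.

Run the epochs as if inventory were unlimited. The length of each block is fixed before it starts. By Hoeffding's inequality, except with probability $2nK(\nu+1)e^{-2\Lambda}\le1/T$, every nonempty block satisfies
$$\|\hat q^{\,l}_k-q_k\|_\infty\le\sqrt{\Lambda/N^l_k}.$$
Assume this event. Then (5) holds with $H=K$. For $l=0$ this is because $w_0y^0_k\le1\le\Lambda$.

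Put $\varepsilon=M/56$. Lemma 3 and (4) give
$$\sum_{l=1}^{\nu+1}w_l\,g(y^l)\le54L\sqrt\Lambda\sum_{l=1}^{\nu+1}w_l\sqrt{K/w_{l-1}}\le54\varepsilon .$$
By Lemma 1, the fractional plan $\sum_{l\ge1}w_ly^l$ uses at most $T-M+54\varepsilon$ of each resource and earns at least $J(T-M)-54\varepsilon$.

Rounding up adds at most $(\nu+1)KL\le\varepsilon$ to each consumption. Sampling noise changes the revenue and each consumption by at most
$$L\sum_{l,k}\sqrt{\Lambda N^l_k}\le(\nu+1)L\sqrt{\Lambda KT}\le\varepsilon.$$
So no consumption exceeds $T$ during the epochs, and the firm really earns at least $JT-111\varepsilon$. The exceptional event costs at most $1$ in expectation. By Lemma 1, the regret is at most $111\varepsilon+1+L\le112\varepsilon=2M$. □

### 3.3. Lower Bounds

**Theorem 2.** *Let $K\ge m+2$ and $n\ge m+1$, and take the prices and consumption matrix of Section 2.3. For all $T\ge1$, $s\ge0$ and $\phi\in\Phi[s]$,*
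$$R_s^\phi(T)\ge\frac{10^{-5}\;T^\alpha}{K(m+1)^2(\nu+2)^3},$$
*even when demands are restricted to independent Bernoulli variables.*

*Proof of Theorem 2.* Write $R=R^\phi_s(T)\ge0$ and $V=\nu+2$. The first three steps show that

$$R+7\sqrt{(m+1)T}\ \ge\ \frac{T^\alpha}{144\,K(m+1)^{3/2}V^3}.\tag{9}$$

This already gives $R=\Omega(T^\alpha)$ for fixed $s$. Put
$$U=\frac{T}{2(m+1)V},\qquad \delta=\frac1{9V\sqrt{m+1}},\qquad u_l=U^{(2-2^{1-l})\alpha},\qquad\Delta_l=\frac{\delta}{\sqrt{u_{l-1}}}.$$
We may assume $U\ge1$, since otherwise (9) is trivial. Then $1=u_0\le\dots\le u_{\nu+1}=U$, $\Delta_l\le1/12$ and $\Delta_lu_l=\delta U^\alpha$.

Starting from period $1$, lay out consecutive windows $W_1,\dots,W_{\nu+1}$, where $W_l$ has $\lfloor u_l\rfloor\ge u_l/2$ periods. At most $Vu_{l-1}$ periods precede $W_l$, and the last window ends by period $VU$.

**Step 1: Decks and failures.** We consider $V$ experiments. Each has a window and a deck of $K$ cards, which is dealt to the actions uniformly at random. An experiment with window $W_l$ uses $\Delta=\Delta_l$. Cards not listed below are blanks.

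| Experiment $l$ | Window | Deck | Failure event $F_l$ |
|---|---|---|---|
| $1,\dots,\nu$ | $W_l$ | the joker | The joker is not offered in the window. |
| $\nu+1$ | $W_{\nu+1}$ | the joker and the $m+1$ specialists | The joker is not offered in the window. |
| $\nu+2$ | $W_{\nu+1}$ | deck $\nu+1$, with a blank replacing the joker | Every action is offered in the window, and some specialist is never offered after it. |

Each failure implies

$$G^*-G\ge\delta U^\alpha/2.\tag{10}$$

For $l\le\nu+1$, every period of the window loses at least $\Delta_l$ against the joker. On $F_{\nu+2}$ we have $G\le\Delta_{\nu+1}VU$, while $G^*=2\Delta_{\nu+1}VU$. Moreover, $F_{\nu+2}$ can have positive probability only if $s\ge K-1\ge m$, so Lemma 2 applies to it.

Let $P_l$ be the joint law of the deal, the policy's random seed and the history in experiment $l$. Let $\tilde P_l$ be this law in the *delayed* experiment, where every card acts as a blank until the window opens. The two laws have the same null sets, so $\phi$ also obeys its budget under $\tilde P_l$.

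**Step 2: Some delayed experiment fails.** We claim that

$$\sum_{l=1}^{V}\tilde P_l(F_l)\ge\frac1K .\tag{11}$$

In a delayed experiment, an action's card has no effect until the action is first offered after the window opens. So we may shuffle the deck and give the action the top remaining card at that moment. Leftover cards go to leftover actions, in index order, at the end. This produces the law $\tilde P_l$, because given the past, the undealt cards are always in uniformly random order.

Couple the $V$ delayed experiments. Use the same seed, the same uniform variables to generate demands, and the same shuffle, matching the jokers with the blank that replaces one in deck $\nu+2$. With probability $1/K$ these matched cards are at the bottom of their decks. Suppose they are, and call the run of experiment $\nu+2$ the *reference run*.

*Case 1: the reference run omits an action in some window $W_l$.* Experiment $l$ has the same cards in effect as the reference run until $W_l$ ends or its bottom card is dealt. (For $l\le\nu$ these cards are all blanks.) Dealing the bottom card requires offering all $K$ actions. Hence the two runs agree throughout $W_l$, the joker stays in the deck, and $F_l$ occurs.

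*Case 2: the reference run offers every action in every window.* When it reaches the $K$th distinct action of $W_{\nu+1}$, it has made at least $(\nu+1)(K-1)\ge s-m$ switches. That action receives the bottom card, a blank. At most $m$ switches remain, and they cannot reach all $m+1$ specialists. So $F_{\nu+2}$ occurs.

This proves (11).

**Step 3: The delay is hard to detect.** Relative to blanks, the joker and specialist $0$ each move at most $m+1$ demand means, and every other specialist moves one. So a whole deck moves at most $3(m+1)$ means. By (1), each moved mean contributes at most $6\Delta^2$ to the divergence of an observation.

The two laws differ only through demands before the window. Under the delayed law, the action offered in such a period is independent of the deal, so its card is uniform in the deck. By the chain rule, an experiment with window $W_l$ has
$$\mathrm{KL}(\tilde P\,\|\,P)\le Vu_{l-1}\cdot\frac{18(m+1)\Delta_l^2}{K}=\frac{2}{9VK}\le\frac1{4VK}.$$

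By (11), some $l$ has $\tilde P_l(F_l)\ge1/(VK)$. Then (2) gives $P_l(F_l)\ge1/(4VK)$. Average Lemma 2 over the deal and use (10):
$$R+7\sqrt{(m+1)T}\ge\frac{\delta U^\alpha}{8VK}.$$
Since $\alpha\le1$, this implies (9).

**Step 4: Uniformity in $s$.** The usual $\sqrt T$ bound absorbs the additive term in (9). Deal a joker and $K-1$ blanks with $\Delta=1/(12\sqrt T)$, and set the demands of products $1,\dots,m$ to zero. Inventory is then never exceeded, and each period without the joker costs $2\Delta$.

If the cards are delayed forever, the joker is offered at most $T/2$ times with probability at least $1-1/K\ge1/2$. The divergence is at most $6\Delta^2T/K\le1/48$. By (2), the same event has true probability at least $1/5$, so $R\ge\sqrt T/60$.

The left side of (9) is therefore at most $421\sqrt{m+1}\,R$. Since $144\cdot421<10^5$, the theorem follows. □

### 3.4. Removing the Logarithm

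The logarithm in Theorem 1 pays for the safety stock. Sales quotas in the last epoch make it unnecessary.

**Theorem 3.** *For fixed $m,n,K,s$ and bounded $L,\bar p$, there is a policy $\phi\in\Phi[s]$ with $R^\phi_\infty(T)=O(T^\alpha)$.*

*Proof of Theorem 3.* We may assume that $\bar p=1$, $\nu\ge1$ and $T$ is large. Run the first $\nu$ epochs of Algorithm 1 with $\Lambda=\gamma=1$. They last $o(T)$ periods, so no inventory is exceeded. For $l\in[\nu]$, define
$$h^l_k=\max_j\Big|\sqrt{\hat q^{\,l}_{j,k}}-\sqrt{q_{j,k}}\Big|,\qquad H=4K\max\Big\{1,\ \max_{l,k}N^l_k(h^l_k)^2\Big\}.$$
Hoeffding's inequality and (1) give $\Pr(N^l_k(h^l_k)^2\ge a)\le2ne^{-a}$, so $\mathbb EH^2=O(1)$.

Since $\|\hat q^{\,l}_k-q_k\|_\infty\le2h^l_k$ and $6Lh^l_k\le\mu_l\sqrt{H/y^l_k}$, condition (5) holds on every sample path. (For $l=0$ it holds as before.) Write $y=y^{\nu+1}$ and $h_k=h_k^\nu$. Lemma 3 and (4) give

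$$t_l\,g(y^l)=O(H\rho)\quad(l\in[\nu+1]),\qquad T\sum_ky_kh_k\le TD_\nu(y)=O(H\rho).\tag{12}$$

Let $T_0=t_1+\dots+t_\nu$. The accounting in Theorem 1, now with sampling noise $O(\sqrt{HT})$, shows that these epochs earn at least $JT_0-O(H\rho)$. They leave at least $T-T_0-O(H\rho)$ of time and of each resource. Let $w$ be the smallest of these observed leftovers, minus $KL(2\rho+1)$. Then $0<w\le T$.

In the last epoch, offer action $k$ for $\lfloor wy_k\rfloor$ periods, but cut its block as soon as the block's sales of some product $j$ exceed $wy_k\hat q^{\,\nu}_{j,k}+2\rho$. This adds no switches. Since $y$ is feasible for the estimated DLP, the epoch uses at most $w+KL(2\rho+1)$ of each resource. So no inventory is exceeded.

It remains to count the periods lost to cuts. Except with probability $nKTe^{-2\rho^2/T}=o(1/T)$, the first $u$ periods of block $k$ sell at most $uq_{j,k}+\rho$ of product $j$, for all $j,k,u$. On this event, suppose product $j$ cuts block $k$ after $u$ periods. Write $q=q_{j,k}$ and $\hat q=\hat q^{\,\nu}_{j,k}$. Then $uq>wy_k\hat q+\rho$, so $q>0$ and
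$$(wy_k-u)\,q<wy_k(q-\hat q)-\rho\le2wy_kh_k\sqrt q-\rho\le\frac{(wy_kh_k)^2}{\rho}\,q .$$
By (12), the cuts lose $O(H^2\rho)$ periods in total. The last epoch therefore has expected revenue at least
$$\mathbb E[w(J-g(y))]-O(\rho)\ge J(T-T_0)-O(\rho).$$
The total expected revenue is at least $JT-O(\rho)$, and Lemma 1 completes the proof. □

### 3.5. Implications

For fixed $s$, Theorems 2 and 3 show that the worst-case regret is $\Theta(T^\alpha)$ whenever $K\ge m+2$ and $n\ge m+1$. Case 2 of the coupling shows why resources make learning harder. Each resource adds a specialist, and the firm must save one switch to return to it.

The rate $\tilde\Theta(T^\alpha)$ also holds uniformly in $s$. For $\nu\le\lceil\log_2\log_2T\rceil$, this is Theorems 1 and 2. For larger $\nu$ we have $T^\alpha\le\sqrt{2T}$. Algorithm 1 with $\nu$ capped at that value then matches the bound of Step 4 up to logarithmic factors.

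If $K\le m+1$, the results hold with $m$ replaced by $K-2$. The last epoch never needs more than $K-1$ switches, and the hard instances can leave the extra resources unused.

Finally, the results cover bandits with knapsacks (Badanidiyuru et al. 2013). Represent the reward by a product that has price one and uses nothing, and represent each cost by a free product. The upper bounds apply because they use neither distinct price vectors nor independence across products. The hard instances are already instances of that model, after rescaling.
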